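# REASONING THROUGH THE CHOICE OF ANSWER: EXACT SHALLOW DENOISERS ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion model (MDM) is trained to predict each token from any subset of the others, including the empty subset. Perfect training therefore seems to make its rounds useless: if the answer is unique, the first forward pass already contains it. Recent work adds that an MDM whose visible tokens are all correct has nowhere to keep unfinished computation. Here we prove that both obstacles can be overcome when a problem has many correct answers. For every polynomial-size computation, we construct a set of binary answers of polynomial length whose Bayes-optimal denoiser has polylogarithmic depth. Every answer yields the result under one fixed linear map. The denoiser is exact on every input and every canvas, so it carries out the whole computation in any unmasking order, with no latent state, padding, revision or wrong token. Our circuit in fact counts the completions of any partial assignment exactly. This determines whether the classical reduction from sampling to counting has a parallel analogue. For nonuniform circuits, exact parallel counting implies parallel sampling if and only if every polynomial-size computation can be parallelized.

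## 1 INTRODUCTION

"*How can I tell what I think till I see what I say?*"
E. M. Forster

An MDM applies a shallow network many times, and it is natural to hope that these applications add up to a deep computation. With a hand-designed predictor and a scratchpad, they do (Jiang et al., 2026; Svete & Sabharwal, 2026). Mask training, however, asks for one particular predictor: the true conditional distribution of each token given each partial output. That predictor must output the last line of a deterministic scratchpad from a blank canvas. Related observations have led to the conclusion that accurate denoising supplies no serial computation (Liu et al., 2026; Diaz Chao et al., 2026).

*Rethinking Reasoning Through Masks* (Anonymous, 2026) isolates a second obstacle. It calls an MDM answer-faithful when every visible token is correct and no padding is used as workspace. It exhibits tasks on which such a model cannot write its first token, and it proposes passing hidden states between rounds in a Latent-State MDM (LS-MDM). It also shows that small mask loss need not teach a model to solve a task or to recover from errors.

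That analysis fixes one correct string per input. Proofs, programs and plans usually have many correct forms, and a model that picks one of them makes choices that later rounds can read. This suggests a question:

*Can a perfectly trained MDM, which never writes a wrong token,*
*perform a computation far deeper than its own network?*

It can perform every polynomial-size computation. We construct answer sets whose exact denoiser has polylogarithmic depth, although any single answer encodes the value of every gate of a given circuit. Up to a linear readout, these models are as powerful as LS-MDMs with polynomially many rounds.

The same theorem addresses an older problem. Counting implies sampling in polynomial time (Jerrum et al., 1986), but the reduction is sequential. Anari et al. (2020) drew attention to the resulting gap for problems that can be counted exactly in parallel, and Anari et al. (2024) proved a lower bound for samplers that treat the counter as an oracle. That bound does not apply to a sampler that can inspect a shallow counting circuit. We show that finding even one solution remains P-hard when such a circuit is given. Section A discusses earlier work and the sources of our techniques.

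## 2 BACKGROUND

A **task** assigns to each input $x$ a nonempty set $A(x)\subseteq V^N$ of correct answers. The training target is uniform on $A(x)$. A **readout** is a map, independent of $x$, that sends every answer in $A(x)$ to the desired result.

A **canvas** $(S,\eta)$ consists of visible positions $S\subseteq[N]$ and their values $\eta\in V^S$. Its **count** is

$$\#_x(S,\eta)=|\{y\in A(x):y_S=\eta\}|,$$

and it is **consistent** if the count is positive. The **exact denoiser** returns the conditional distribution of each masked token on each consistent canvas. It minimizes the cross-entropy mask loss under every masking distribution simultaneously.

A decoding process is **faithful** if all its canvases are consistent. When $|A(x)|=1$, this is the answer-faithfulness of Anonymous (2026). As in that work, circuit classes are nonuniform unless stated otherwise. We write $\mathrm{TC}^0$ for constant-depth threshold circuits and $\mathrm{NC}$ for polylogarithmic-depth circuits, both of polynomial size.

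## 3 WHEN CHOICES ARE TOO FEW

An exact denoiser can gain depth only from the freedom left in its answers.

**Theorem 1** (Collapse). *Let $V=\{0,1\}$. If $|A(x)|\le 2^L$ for every $x$, a faithful MDM using the exact denoiser finishes in $L+1$ rounds. If all the sets $A(x)$ are cosets of one linear space, it finishes in two rounds.*

The proof appears in Section B.2. A deep computation thus needs many answers, and encoding it with a fixed linear code does not help. A readout is also necessary, because a token that always equals the result would be predicted in the first round.

## 4 SHARING INTERMEDIATE RESULTS

Secret sharing offers a first way forward. Suppose an intermediate result is the sum of many otherwise random tokens. The denoiser does not need that result until only one of those tokens is still masked. If the results it depends on are readable by then, the denoiser has only a short step to take.

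This idea handles the permutation-composition benchmark of Anonymous (2026) at fixed depth.

**Theorem 2** (Exact composition). *There is a task with $O(n)$ tokens over a vocabulary of size $n^{O(1)}$ whose exact denoiser and readout lie in $\mathrm{TC}^0$, and whose result is the product of $n$ given elements of $S_5$.*

The proof appears in Section B.3. This product is $\mathrm{NC}^1$-complete (Barrington, 1986). However, each token in the construction holds one share for every stage of the computation. For a computation with polynomially many stages, such a token would need polynomially many bits.

## 5 WHEN EVERY CANVAS MUST BE ANSWERED

Our main result handles polynomially many stages with one bit per token.

**Theorem 3** (Exact universality). *For every function $F$ with polynomial-size circuits, there are affine subspaces $A(x)\subseteq\mathbb F_2^N$, with $N=\mathrm{poly}(|x|)$, such that:*

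1. *One linear map for each input length sends every $y\in A(x)$ to $F(x)$.*
2. *The count $\#_x(S,\eta)$ is computed exactly in $\mathrm{NC}$, for every input and every canvas. In particular, the exact denoiser lies in $\mathrm{NC}$.*
3. *Under any planner that reveals one token per round, with or without remasking, sampled and greedy decoding are faithful. Every completed canvas reads out to $F(x)$.*

The proof occupies Sections B.4–B.8. Let $w\in\{0,1\}^T$ list the gate values of the circuit. A shallow network can check a proposed prefix of $w$ and extend it by one gate. We arrange for each canvas either to be recognizably inconsistent or to supply all of $w$ on which its count depends. This must hold even for a canvas designed to extract a late gate without showing the earlier ones.

**The computation hides its own storage.** The data for step $s$ occupy positions selected by the first $s$ bits of $w$. They become readable when the fraction of visible positions passes a threshold that increases with $s$. If a mask treats these positions like all the others, data whose threshold has not been reached are exactly invisible. If the mask singles them out, list decoding recovers the prefix from the mask itself.

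**Checksums provide shortcuts.** Following the hidden locations one at a time would take $T$ stages. Some steps therefore carry a checksum that reveals a much longer prefix, as in a skip list.

**Recursion protects the shortcuts.** A shortcut could be probed before the steps it skips are readable. We wrap each one in a smaller copy of the whole construction. There are $O(\log T/\log\log T)$ levels, each costing a polylogarithmic factor, so the total length is polynomial.

Anonymous (2026) distinguishes solving, completing and recovering. One circuit here provides all three. It solves from the blank canvas and completes any consistent canvas. Given an inconsistent canvas, it evaluates the count after every prefix of the visible tokens and remasks from the first zero, which restores consistency in one round.

## 6 COUNTING WITHOUT SAMPLING

The rounds in Theorem 3 cannot be replaced by a parallel sampler unless all efficient computation is parallel.

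**Theorem 4** (Counting versus sampling). *The following statements are equivalent.*

1. *Every binary task of polynomial length whose counts lie in $\mathrm{NC}$ can be sampled, within total variation distance $1/4$, by $\mathrm{NC}$ circuits with random bits.*
2. *Every function with polynomial-size circuits lies in $\mathrm{NC}$.*

Section B.9 gives the proof and a uniform version, in which a parallel sampler implies $\mathrm P\subseteq\mathrm{RNC}$. The hardness holds even for finding one answer with inverse-polynomial probability.

The hard distributions are uniform on affine subspaces, so every conditional marginal is $0$, $1/2$ or $1$. Given its equations, such a subspace is easy to sample in parallel. Given a shallow circuit for all its subcube counts, finding a point is as hard as circuit evaluation.

## 7 DISCUSSION

We have shown that exact training, binary tokens, faithful decoding and an arbitrary unmasking order are jointly compatible with general serial computation. The separations of Anonymous (2026) remain valid for unique answers. With many answers, the choice among them can serve as persistent state.

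The result concerns expressivity. The answer format is designed for the purpose, its length $T^{60}$ is impractical, and we make no claim that gradient descent finds the denoiser. The circuit uses a table of random bits, which is correct for all inputs and canvases with overwhelming probability. We do not construct this table deterministically. Finally, Theorem 3 uses polylogarithmic depth, while Theorem 2 achieves fixed depth for a smaller class of computations. Whether a fixed-depth exact denoiser can be universal over a fixed vocabulary remains open.

## REFERENCES

L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

N. Anari, N. Hu, A. Saberi, and A. Schild. Sampling arborescences in parallel. arXiv:2012.09502, 2020.

N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

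Anonymous. Rethinking reasoning through masks. Submission to ICLR 2027, 2026.

D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *STOC*, 1986.

A. Borodin, J. von zur Gathen, and J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 52, 1982.

H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. *EUROCRYPT*, 2007.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

J. Diaz Chao, K. Preechakul, Y. Liu, and Y. Bai. The seriality gap in video diffusion models. arXiv:2607.13031, 2026.

Z. Dvir and S. Lovett. Subspace evasive sets. *STOC*, 2012.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

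H. Jiang, N. Haghtalab, and L. Chen. Diffusion language models are provably optimal parallel samplers. *ICLR*, 2026.

R. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

Y. Liu, K. Preechakul, K. Kuwaranancharoen, and Y. Bai. The serial scaling hypothesis. *ICLR*, 2026.

K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 7, 1987.

H. Ngo, E. Porat, and A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. *ICALP*, 2011.

W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Communications of the ACM*, 33, 1990.

A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13, 1997.

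A. Svete and A. Sabharwal. On the reasoning abilities of masked diffusion language models. *ICLR*, 2026.

A. Ta-Shma and D. Zuckerman. Extractor codes. *IEEE Transactions on Information Theory*, 50, 2004.

S.-H. Teng. Independent sets versus perfect matchings. *Theoretical Computer Science*, 145, 1995.

L. Trevisan. Extractors and pseudorandom generators. *Journal of the ACM*, 48, 2001.

J. H. van Lint. *Introduction to Coding Theory*. Springer, 3rd edition, 1999.

C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

## A RELATED WORK

**Serial computation in diffusion models.** Jiang et al. (2026) and Svete & Sabharwal (2026) simulate deep computations with MDMs. Their predictors need not be the true conditionals of a distribution under all masks. In the other direction, Liu et al. (2026) argue that accurate diffusion models with a $\mathrm{TC}^0$ backbone remain in $\mathrm{TC}^0$. Diaz Chao et al. (2026) prove a one-evaluation collapse for deterministic targets. Both works concern Gaussian noise, and the case $L=0$ of Theorem 1 is the masked counterpart of the latter result. Our question comes from combining this exactness requirement with the faithfulness restriction of Anonymous (2026).

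**Parallel counting and sampling.** Teng (1995) gave early evidence that sampling perfect matchings resists parallelization. With a counting oracle, $\widetilde O(\sqrt N)$ rounds suffice for any binary distribution (Anari et al., 2025). The work closest to ours is the $\widetilde\Omega(N^{1/3})$ oracle lower bound of Anari et al. (2024), which builds on Karp et al. (1988). It places affine constraints of graded strength on hidden sets of coordinates, and we borrow that idea. Their oracle is handed the hidden sets. Our counter must reconstruct whatever it needs from the query, in polylogarithmic depth. Our exponent is much smaller than theirs, but our hardness result needs no oracle.

**Recent lower bounds.** Kou & Wang (2026) and Chen & Wang (2026) prove round and query lower bounds with approximate score oracles. Wen et al. (2026) bound the rounds of parallel unmasking rules. These results restrict how the sampler accesses or uses the denoiser. We know of no earlier P-hardness result for sampling when all pinned counts are exactly computable in $\mathrm{NC}$.

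**Coding tools.** We use secret sharing (Shamir, 1979), including its form based on random linear codes (Chen et al., 2007), and the hop structure of skip lists (Pugh, 1990). The principle that a set on which a sampler fails identifies the sampler's source comes from the connection between extractors and list decoding (Trevisan, 2001; Ta-Shma & Zuckerman, 2004). Lemma 1 is a parallel form of the algorithm of Sudan (1997). Lemma 2 uses a standard subspace-evasive set (see Dvir & Lovett, 2012), with recursive list merging in the style of Ngo et al. (2011).

## B FORMAL MODEL AND PROOFS

### B.1 Conventions

Logarithms are binary. A **parallel algorithm** is a uniform circuit family of size $\mathrm{poly}(T)$ and depth $(\log T)^{O(1)}$. Affine subspaces are represented by an offset and a basis.

Over $\mathbb F_p$ with $p\le\mathrm{poly}(T)$, matrix rank and the solution of linear systems have deterministic parallel algorithms (Borodin et al., 1982; Mulmuley, 1987). Hence so do membership, images, sums and intersections of affine subspaces.

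A **prefix query** to $w\in\{0,1\}^T$ asks whether a given string is a prefix of $w$. We write $w_{\le s}$ for the prefix of length $s$. Given $w_{\le s}$ with $s<T$, one query determines $w_{\le s+1}$.

### B.2 Collapse

*Proof of Theorem 1.* If some masked position has two possible values, commit the less likely value at the first such position. The count stays positive and falls by at least half. After at most $L$ such rounds the completion is unique, and one more round reveals it.

If every $A(x)$ is a coset of $C$, fix coordinates $I$ such that projection from $C$ to $\mathbb F_2^I$ is a bijection. Writing zeros on $I$ leaves exactly one completion, which the second round reveals. □

### B.3 Exact composition

*Proof of Theorem 2.* Pad the input with identities so that $n$ is a power of two. Place it at the leaves of a complete binary tree, and let $g_v$ be the ordered product below vertex $v$. Identify $S_5$ with $\mathbb Z_{120}$ by any fixed bijection. Token $i$ has one component $y_{i,v}\in\mathbb Z_{120}$ for each internal ancestor $v$ of leaf $i$, so $|V|=120^{\log n}$. An answer is correct when

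$$\sum_{i\text{ below }v}y_{i,v}=g_v\pmod{120}\qquad\text{for every internal }v.$$

The readout is the sum at the root.

These equations have disjoint variables. On a consistent canvas, the components of a masked token $i$ are therefore independent. The component $y_{i,v}$ is uniform unless $i$ is the only masked leaf below $v$. In that case it is determined by $g_v$ and the visible shares.

Also in that case, every subtree hanging off the path from $i$ to $v$ is fully visible. Its product is an input or a sum of visible shares. Thus $g_v$ is a product of at most $1+\log n$ known elements. This is a function of $O(\log n)$ bits and has a polynomial-size lookup table. Counting masks, adding shares and table lookup all lie in $\mathrm{TC}^0$. □

### B.4 Two list decoders

From now on, $T=k^D$, where $k$ is a sufficiently large power of two and $k/2\le\log T\le2k$. In particular, $D\le k$. Any large $T_0$ can be increased to such a $T$ by a factor $O(\log T_0)$: take the least power of two $k\ge\log T_0$, and then the least $k^D\ge T_0$. Set

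$$N_j=T^{40}k^{20j},\qquad N=N_D=T^{60},\qquad K=T^{31},\qquad \kappa=T^{35},\qquad m=T^{38}.$$

Fix a prime $p$ with $N<p\le2N$. For a binary string $z$ of length at most $T$, put $f_z(X)=\sum_r z_rX^{r-1}\in\mathbb F_p[X]$.

**Lemma 1** (Decoding from points). *Given at most $N$ points of $\mathbb F_p^2$, a parallel algorithm outputs a list containing every polynomial of degree less than $T$ whose graph contains more than $K$ of them.*

*Proof.* Since $(T^{30}+1)^2>N$, linear algebra finds a nonzero $Q(X,Y)$, of degree at most $T^{30}$ in each variable, that vanishes on the points. For a polynomial $f$ as in the statement, $Q(X,f(X))$ has degree at most $K$ and more than $K$ roots. It is therefore zero.

Let $e$ be the multiplicity of $f$ as a root of $Q$ in $Y$, and put $G=\partial_Y^{e-1}Q$. Since $e<p$, we have $G(X,f)=0$ and $(\partial_YG)(X,f)\ne0$. The latter polynomial has degree less than $p$, so it is nonzero at some $\alpha\in\mathbb F_p$. Starting from the constant $g=f(\alpha)$, Newton's iteration

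$$g\leftarrow g-G(X,g)/(\partial_YG)(X,g)\pmod{(X-\alpha)^T}$$

doubles the precision at each step and reaches $f$ in $\log T$ steps. Each step uses only polynomial arithmetic and linear algebra. Try all polynomially many triples $(e,\alpha,f(\alpha))$ in parallel, discarding those for which a division is undefined. □

**Lemma 2** (Decoding from a subspace). *There is a parallel encoding $E:\{0,1\}^T\to\mathbb F_2^m$ whose first $T$ coordinates are its input, with the following property. Given an affine subspace $U$ of dimension at most $\kappa$, a parallel algorithm outputs a list containing every $z$ with $E(z)\in U$.*

*Proof.* Take an extension field of $\mathbb F_2$ of degree between $T$ and $3T$, defined by one of the irreducible polynomials $X^{2\cdot3^l}+X^{3^l}+1$ (van Lint, 1999). Begin the encoding with $z$. For each of the $2T-1$ dyadic intervals $J\subseteq[T]$, regard $z_J$ as a field element $\omega$ and append the segment $(\omega,\omega^2,\ldots,\omega^{\kappa+1})$. Pad with zeros to length $m$. Repeated squaring computes this encoding in parallel.

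By the Vandermonde determinant, the segments of any $\kappa+2$ distinct field elements are affinely independent over the extension field, and hence over $\mathbb F_2$. So at most $\kappa+1$ values of $z_J$ have their segment in the corresponding projection of $U$.

Build a list for each $J$, starting from singletons. At each larger interval, concatenate all pairs from the lists of its two halves and retain those that pass the projection test. Every list has at most $\kappa+1$ members, and no substring of a valid $z$ is discarded. There are $\log T$ merging stages. □

We apply $E$ to shorter strings by padding them with zeros.

### B.5 Blocks and the random table

A **block** is a pair $(j,a)$ with $0\le j\le D$, $0\le a<T$ and $k^j\mid a$. It has $N_j$ positions and ends at time $b=a+k^j$. There are fewer than $2T$ blocks. The notation below is relative to one block.

For every integer $s$ with $a<s<b$, let $k^{i(s)}$ be the largest power of $k$ dividing $s$. Thus $i(s)<j$. **Child** $s$ is the block $(i(s),s)$, which ends at $s^+=s+k^{i(s)}\le b$. Its **base** is $s$ rounded down to a multiple of $k^{i(s)+1}$, and lies in $[a,s)$. Define

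$$\gamma_s=k^{i(s)-j-2},\qquad \tau_s=2\sum_{a<r<s}\gamma_r,\qquad B_s=k^2/\gamma_s^2,\qquad d_s=\lceil(\tau_s+\gamma_s)B_s\rceil .$$

The formula for $\tau_s$ also applies at $s=b$. At most $k^{j-i}$ children have $i(s)=i$, so $\tau_b\le2j/k^2\le2/k$. Also $B_s\le k^6T^2$.

**Definition 1** (Table). *The table consists of the following independent uniform objects.*

- *For each $j$, a binary matrix $H_j$ with $N_j/16$ rows and $N_j$ columns.*
- *For each block, each child $s$ and each index $(u,c)\in[2N_{i(s)}]\times\mathbb F_p$, an **entry**. An entry is a sequence of $B_s$ **slots**. A slot consists of a position in $[N_j]$ and a row vector in $\mathbb F_2^{d_s}$.*

We regard indices as points of $\mathbb F_p^2$. Given $w$, the **candidates** of child $s$ are the $2N_{i(s)}$ entries with indices $(u,f_{w_{\le s}}(u))$.

Order the slots of all candidates in the block by $s$, then by $u$, and then by their order within the entry. Each of these slots **claims** its position. It **owns** the position if no earlier slot claims it. A candidate of child $s$, with base $t$, is **clean** if none of its slots repeats the position of an earlier slot from the children in $(t,s]$. The first $N_{i(s)}$ clean candidates are the **gadgets** of child $s$, renumbered from $1$. For child $s$, all these notions depend only on $w_{\le s}$ and can be computed from it in parallel.

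We need a bound on the number of candidate slots. A child with $i(s)=j-e'$ has $2N_jk^{6-18e'}$ of them. For $1\le e\le j$, the children strictly between consecutive multiples of $k^{j-e+1}$ therefore have at most

$$\sum_{e'\ge e}k^{1+e'-e}\cdot2N_jk^{6-18e'}\le4N_jk^{7-18e}\tag{1}$$

slots in total. Taking $e=1$ shows that at most $N_j/32$ positions of the block are claimed.

For $R\subseteq[N_j]$, the **$R$-rows** of an entry are the rows of its slots with positions in $R$, counted with multiplicity. Let $\mathbf e_1$ be the first unit vector. The entry is **dependent for $R$** if its $R$-rows together with $\mathbf e_1$ are linearly dependent. It is **closed for $R$** if $\mathbf e_1$ lies outside the span of its $R$-rows. Both properties are rank tests.

**Lemma 3** (Good tables). *With probability at least $1-2^{-T}$, the following hold for every block, child $s$, set $R$ and string $w$.*

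- *(G1) $H_j$ retains full row rank after deleting any $N_j/4$ or fewer columns.*
- *(G2) If $|R|\le\tau_sN_j$, fewer than $N$ entries of child $s$ are dependent for $R$.*
- *(G3) If $|R|\ge\tau_{s+1}N_j$, fewer than $N$ entries of child $s$ are closed for $R$.*
- *(G4) Child $s$ has at least $N_{i(s)}$ clean candidates.*

*Proof.* If (G1) fails, some nonzero combination of rows has weight at most $N_j/4$. By Hoeffding's inequality and a union bound, this has probability at most $2^{N_j/16}\exp(-N_j/8)$.

For (G2) and (G3), fix a block, $s$, $R$ and one entry. Write $\gamma,B,d$ for $\gamma_s,B_s,d_s$. Then $\gamma B\ge\gamma^2B=k^2$ and $\tau_{s+1}=\tau_s+2\gamma$. The number $\ell$ of $R$-rows is binomial with mean $B|R|/N_j$. Given the positions, these rows are independent and uniform.

In case (G2), Hoeffding's inequality gives $\ell\le(\tau_s+\gamma/2)B\le d-\gamma B/2$, except with probability $\exp(-k^2/2)$. For such $\ell$, the rows and $\mathbf e_1$ are dependent with probability at most $2^{\ell+1-d}\le2^{1-k^2/2}$.

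In case (G3), we have $\ell\ge(\tau_s+3\gamma/2)B\ge d-1+\gamma B/2$, with the same exceptional probability. For such $\ell$, the rows fail to span $\mathbb F_2^d$ with probability at most $2^{d-\ell}\le2^{1-k^2/2}$.

In either case an entry is bad with probability at most $\varepsilon=2^{2-k^2/2}$. The child has at most $2N^2$ independent entries, and $N\le2^{120k}$. For large $k$, the probability that at least $N$ are bad is at most $(2N^2\varepsilon)^N\le8^{-N}$. A union bound over $R$ leaves $4^{-N}$.

For (G4), fix $w$. The candidates are distinct entries, so their slots are independent. Put $e=j-i(s)$. By (1), conditional on all earlier candidates, a candidate fails to be clean with probability at most

$$B_s\cdot4k^{7-18e}=4k^{13-16e}\le1/64.$$

The probability that at least $N_{i(s)}$ of the $2N_{i(s)}$ candidates fail is at most $(4/64)^{N_{i(s)}}\le16^{-N_0}$. A union bound over $w$ leaves $2^T16^{-N_0}$.

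Summing over the levels and the at most $2T^2$ pairs of a block and a child proves the lemma. □

Fix a good table from now on. All algorithms receive it as input.

### B.6 The answer distribution

For each child $s$, label the slots of its gadgets, in order, by distinct elements of $\mathbb F_N$. Choose a uniform polynomial over $\mathbb F_N$ of degree less than $KB_s$. Assign to each slot the first bit of the polynomial's value at its label. We call this vector a **pad**. By interpolation, any $KB_s$ of its bits are independent and uniform. The pad is uniform on a binary linear space of dimension at most

$$KB_s\log N\le T^{34}.\tag{2}$$

We define a distribution for every prefix, so that the counter can use an unfinished computation in place of a finished one.

**Definition 2** (Block distribution). *For a binary string $z$ with $a\le|z|\le T$, generate $y\sim\mu_{j,a}(z)$ in $\mathbb F_2^{N_j}$ as follows.*

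1. *Independently for each child $s\le|z|$, draw $v\sim\mu_{i(s),s}(z)$ and an independent pad $\pi$. For each gadget $u$ of that child, independently draw $\xi_u\in\mathbb F_2^{d_s}$ uniformly subject to its first coordinate being $v_u$.*
2. *Every slot of gadget $u$ that owns its position writes $\langle g,\xi_u\rangle+\pi(\mathrm{slot})$ there, where $g$ is the slot's row.*
3. *Fill all unwritten positions uniformly at random. If $|z|\ge b$, fill them instead uniformly subject to the first $N_j/16-c$ equations of the **checksum***
$$H_jy=(E(z_{\le b}),0,\ldots,0).$$
*Here $c$ is the codimension of the affine space of possible assignments to the written positions.*

**Lemma 4** (Affine structure). *The distribution $\mu_{j,a}(z)$ is uniform on a nonempty affine subspace, which can be computed from $z$ in parallel. If $|z|\ge b$, the subspace depends only on $z_{\le b}$ and has dimension $15N_j/16$. In that case, the first $m$ rows of $H_j$ map all its points to $E(z_{\le b})$.*

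*Proof.* Use induction on $j$. The written bits are a linear image of the child vectors, the pads and the remaining coordinates of the $\xi_u$. They are therefore uniform on an affine space, of codimension $c\le N_j/32$.

By (G1), the unwritten columns of $H_j$ have full row rank. Every assignment to the written positions thus has the same positive number of extensions satisfying the checksum. The joint law is uniform on an affine subspace. When the checksum is imposed, its codimension is $c+(N_j/16-c)$, and at least $N_j/32\ge m$ equations are used. All children end by time $b$, so later bits of $z$ play no role.

Compute the subspaces of all blocks with $a\le|z|$ level by level, using $D+1$ stages of linear algebra. □

Define

$$\mathcal A(w)=\operatorname{supp}\mu_{D,0}(w).$$

Then $|\mathcal A(w)|=2^{15N/16}$, and the first $T$ rows of $H_D$ map every point of $\mathcal A(w)$ to $w$.

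We next describe what a set $S\subseteq[N_j]$ of visible positions shows about a child. Call a gadget **open** if $\mathbf e_1$ is spanned by the rows of its slots that own positions in $S$. Let $S_s\subseteq[N_{i(s)}]$ be the set of open gadgets of child $s$.

**Lemma 5** (View of a child). *Run Definition 2 with any prefix of $w$ of length at least $s$, and let $v$ be the vector drawn for child $s$.*

1. *Given $v$, the law of the bits that this child writes in $S$ depends only on $v_{S_s}$ and $w_{\le s}$.*
2. *From $w_{\le s}$, $S$ and an affine subspace $W\subseteq\mathbb F_2^S$, a parallel algorithm computes an affine subspace $W_s\subseteq\mathbb F_2^{S_s}$ such that $y_S\in W$ implies $v_{S_s}\in W_s$. Moreover, $\dim W_s\le\dim W+T^{34}$.*

*Proof.* If gadget $u$ is not open, some vector with first coordinate $1$ is orthogonal to the rows of all its slots that own positions in $S$. Adding that vector to $\xi_u$ flips $v_u$ and changes no visible bit. This proves the first claim.

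For each open gadget $u$, find slots that own positions in $S$ and whose rows sum to $\mathbf e_1$. Then $v_u$ is the sum of their written bits and their pad bits. Thus $v_{S_s}$ is a known linear function of $(y_S,\pi)$. Let $W_s$ be the image of the product of $W$ and the pad space, and apply (2). □

### B.7 Finding the relevant prefix

The next theorem is the core of the proof. It allows the visible values to be known only up to a small affine subspace, because pads introduce this uncertainty when we pass to a child.

**Theorem 5** (Prefix recovery). *There is a parallel algorithm with prefix queries to $w$ that has the following guarantee. It receives a block $(j,a)$, the prefix $w_{\le a}$, a set $S\subseteq[N_j]$, and an affine subspace $W\subseteq\mathbb F_2^S$ of dimension at most $(D-j)T^{34}$. It does one of two things.*

- *It rejects. In this case no $y\in\operatorname{supp}\mu_{j,a}(w)$ has $y_S\in W$.*
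- *It returns $w_{\le h}$ for some $a\le h\le b$. In this case the marginal of $\mu_{j,a}(w_{\le h'})$ on $S$ is the same for every $h'$ with $h\le h'\le T$.*

*Proof.* Use induction on $j$. Call the input **feasible** if some $y\in\operatorname{supp}\mu_{j,a}(w)$ has $y_S\in W$. For $a\le t<b$, let $R_t$ consist of the positions in $S$ that are not claimed by any child $s\le t$. These sets decrease with $t$, and $R_t$ can be computed from $w_{\le t}$.

**Two operations.** To *search* a collection of fewer than $N$ entries of child $s$, apply Lemma 1 to their indices. Query every $z$ of length $s$ for which $f_z$ is listed. The search succeeds if it finds $w_{\le s}$. If it fails, at most $K$ candidates of child $s$ belong to the collection. A search does not require prior knowledge of $w_{\le s}$.

To *hop* from $s$, given $w_{\le s}$, compute $S_s$ and $W_s$. Let $U$ be the image of $\{v:v_{S_s}\in W_s\}$ under the first $m$ rows of $H_{i(s)}$. If $\dim U\le\kappa$, apply Lemma 2 and query the first $s^+$ bits of each listed string. The hop succeeds if it finds $w_{\le s^+}$, and fails otherwise.

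On a feasible input, Lemmas 4 and 5 give $E(w_{\le s^+})\in U$. If all but $K$ gadgets of child $s$ are open, then $\dim U\le DT^{34}+K\le\kappa$. Under these two conditions the hop succeeds.

**Step 1: advance as far as the canvas permits.** We define a procedure $\mathrm{Cross}(i,t)$ for $k^i\mid t$ and $a\le t\le b-k^i$. It starts with $w_{\le t}$ and attempts to learn $w_{\le t+k^i}$. For $i=0$ it uses one query. For $i\ge1$ it does the following.

1. Consider the children $s=t+qk^{i-1}$ for $1\le q<k$. Each has $i(s)=i-1$ and base $t$. For each of them in parallel, compute the entries closed for $R_t$. Search these entries if there are fewer than $N$.
2. Let $s_0$ be the largest $s$ whose search succeeds, or $t$ if none does. Run $\mathrm{Cross}(i-1,s_0)$.
3. Starting from $s_0+k^{i-1}$, hop repeatedly until $t+k^i$ is reached.

A failed hop stops the procedure and all enclosing calls of $\mathrm{Cross}$.

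Run $\mathrm{Cross}(j,a)$. If it reaches $b$, return $w_{\le b}$, which is valid by Lemma 4. This always happens when $j=0$.

Otherwise a hop fails at some child $r$, and we know $w_{\le r}$. We claim that on a feasible input

$$|R_r|\le\tau_{r+1}N_j.\tag{3}$$

Suppose not, and let $t$ be the base of $r$. Since $R_t\supseteq R_r$, property (G3) shows that the search for $r$ was run. It failed, because $r>s_0$ in that call. Hence at most $K$ candidates of child $r$ are closed for $R_t$.

Now take any gadget of child $r$ and any of its slots with position in $R_t$. No child up to $t$ claims that position. Since the gadget is clean, no earlier slot from a child in $(t,r]$ claims it either. The slot therefore owns a position in $S$. It follows that every gadget not closed for $R_t$ is open. The hop would then have succeeded, a contradiction.

If (3) is violated, reject.

**Step 2: find any later child singled out by the mask.** For every child $s>r$, inequality (3) gives $|R_r|\le\tau_sN_j$. By (G2), fewer than $N$ of its entries are dependent for $R_r$. Search these collections for all $s>r$ in parallel. Let $r'$ be the largest $s$ whose search succeeds, or $r$ if none does. We now know $w_{\le r'}$, and

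$$\text{every child }s>r'\text{ has at most }K\text{ gadgets dependent for }R_r.\tag{4}$$

**Step 3: recurse on the known children.** For every child $s\le r'$, run the algorithm on the block $(i(s),s)$ with $w_{\le s}$, $S_s$ and $W_s$. These calls run in parallel. Their dimension requirement holds by Lemma 5, since $i(s)\le j-1$.

If any call rejects, reject. This is correct by Lemma 5(2) and induction. Otherwise return the longest of $w_{\le r'}$ and the prefixes returned by these calls. Let its length be $h$.

**Correctness of the returned prefix.** Fix $h'\ge h$ and generate $y\sim\mu_{j,a}(w_{\le h'})$. Different children write independent bits. We divide the positions of $S$ into three classes.

*Unwritten positions.* By (3), the number of positions that are visible or claimed is at most

$$|R_r|+N_j/32\le2N_j/k+N_j/32\le N_j/4.$$

By (G1), the remaining columns of $H_j$ have full row rank. So every assignment to the written and visible positions has equally many extensions satisfying the checksum. Whether or not the checksum is imposed, the visible unwritten bits are uniform and independent of all written bits.

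*Positions written by a child $s>r'$.* The visible ones lie in $R_r$, since their owners come after child $r$. Condition on the child vector $v$, its pad, and the vectors $\xi_u$ of the gadgets dependent for $R_r$. In every other gadget, the rows that write visible bits are linearly independent together with $\mathbf e_1$. The visible bits of those gadgets are therefore uniform under this conditioning. By (4), the dependent gadgets have at most $KB_s$ slots, so the pad makes their visible bits uniform as well. Hence all visible bits of this child are jointly uniform.

*Positions written by a child $s\le r'$.* These positions do not depend on $h'$. By Lemma 5(1), their law is determined by $w_{\le s}$ and the marginal of $\mu_{i(s),s}(w_{\le h'})$ on $S_s$. By induction, this marginal is the same for every $h'\ge h$.

Thus $y_S$ has a fixed law on the third class and is independently uniform on the rest of $S$. This description does not depend on $h'$.

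**Complexity.** Each call of $\mathrm{Cross}$ makes one batch of searches, one recursive call and fewer than $k$ hops. Steps 1 and 2 therefore take $O(kD)$ sequential operations, each of which is a parallel algorithm. Step 3 nests to depth at most $D$, giving $O(kD^2)=O(\log^3T)$ sequential operations in total.

By (1), $\sum_sN_{i(s)}\le N_j/32$. Induction then bounds the number of possible calls in the recursion tree of a level-$j$ block by $N_j$. The total size is polynomial in $T$. □

**Corollary 1** (Exact counting). *For every $w$ and every canvas $(S,\eta)$, a parallel algorithm with prefix queries to $w$ computes $|\{y\in\mathcal A(w):y_S=\eta\}|$.*

*Proof.* Apply Theorem 5 to the block $(D,0)$ with $W=\{\eta\}$. If it rejects, output zero. Otherwise construct $\mu_{D,0}(w_{\le h})$ by Lemma 4, and compute the probability of $y_S=\eta$ by linear algebra. Taking $h'=T$ in Theorem 5 shows that this is also the probability under $\mu_{D,0}(w)$. Multiply it by $2^{15N/16}$. □

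### B.8 Exact universality

*Proof of Theorem 3.* Take a circuit for $F$ with fan-in two. Let $w(x)$ list its input and gate values in topological order, padded with zeros to a length $T$ as in Section B.4. A string is a prefix of $w(x)$ exactly when each of its bits agrees with the corresponding input, gate equation or padding value. These local conditions can be checked simultaneously. A prefix query therefore has polynomial size and logarithmic depth.

Set $A(x)=\mathcal A(w(x))$ and hardwire a good table. The rows of $H_D$ that correspond to output gates give the linear readout. Replacing the queries in Corollary 1 by the local checks gives the counting circuit. Each conditional probability is a ratio of two counts and equals $0$, $1/2$ or $1$.

The blank canvas is consistent. Revealing a value of positive conditional probability preserves consistency, and so does remasking. Sampled and greedy decoding choose only such values. Every completed canvas therefore lies in $A(x)$. □

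An LS-MDM with polynomial size, state and round count unrolls into a polynomial-size circuit, so Theorem 3 applies to every function it computes.

### B.9 Counting versus sampling

*Proof of Theorem 4.* Assume statement 1, and apply it to the task of Theorem 3 for an arbitrary polynomial-size circuit family. The sampler lands in $A(x)$ with probability at least $3/4$. Apply the first $T$ rows of $H_D$ to its output, and use the local checks to test whether the result is $w(x)$. With $O(|x|)$ parallel repetitions, the probability that none passes is less than $2^{-|x|}$. Some fixed choice of random bits then works for all inputs of that length, as in Adleman (1978). This gives an $\mathrm{NC}$ circuit for $w(x)$, and hence for $F(x)$. With polynomially many repetitions, the argument applies whenever the success probability is inverse polynomial.

Conversely, assume statement 2. Given a counting circuit, sample the bits one at a time, rounding each conditional probability to within $1/(4N)$. This sampler has total variation error at most $1/4$. It is a polynomial-size circuit in $x$ and its random bits, so it lies in $\mathrm{NC}$ by assumption. □

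**Corollary 2** (Uniform version). *One uniform parallel algorithm, given a good table, a circuit, an input $x$ and a canvas, computes the exact count for $A(x)$. Suppose that a uniform randomized parallel algorithm, given any good table, circuit and input, finds a point of $A(x)$ with probability $T^{-O(1)}$. Then $\mathrm P\subseteq\mathrm{RNC}$ for the uniform classes.*

*Proof.* All algorithms in Sections B.4–B.8 are uniform given the table and the circuit, which proves the first claim.

For the second, take an instance of the P-complete circuit value problem and draw the table at random. By Lemma 3 it is good with probability at least $1-2^{-T}$. Run polynomially many copies of the assumed algorithm, decode each output with $H_D$, and check the resulting gate values. Accept if some list passes the checks and has output gate $1$. This procedure never accepts a negative instance, and it accepts a positive instance with probability at least $2/3$. □
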